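\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\qf}[1]{\langle #1\rangle}
\newcommand{\df}{\operatorname{def}}
\newcommand{\RSR}{\mathrm{RSR}}
\newcommand{\BSR}{\mathrm{BSR}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}

\begin{document}

\title{The Sum of Squares Rank with Denominators and The Level of Real Function Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $s(d)$ be the largest number of squares needed to write $-1$ in a nonreal function field of dimension $d$ over $\R$. Pfister proved that $s(d)\le 2^d$. We show that $s(d)\le 3d+1$, and that
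\[
s(d)=2^k\qquad\text{whenever}\qquad 2^{k-1}+k-1\le d\le (2^{k+1}-2)/3 .
\]
This determines $s(d)$ exactly for a positive proportion of all dimensions. The same method applies to the maximum number $\RSR(m,n)$ of squares of rational functions needed for a nonnegative $m\times n$ biquadratic form. For fixed $n$ and large $m$ we prove that $\RSR(m,n)=m+c_n$, where $2^{n-1}-1\le c_n<2^{n+1}+8n$. Thus $\RSR(m,n)$ is asymptotic to the Zarankiewicz number $z(m,n)$ as $m\to\infty$, but is eventually larger than it if $n\ge4$.

\medskip
\noindent\textbf{Keywords.} Sum-of-squares, sos rank, Hilbert's 17th problem, level, Pythagoras number, biquadratic forms, the Zarankiewicz number.

\medskip
\noindent\textbf{AMS subject classifications.} 11E25, 12D15, 14P05, 11E81, 05C35.
\end{abstract}

\section{Introduction}

Let $m,n\ge2$, and write $[n]=\{1,\dots,n\}$. An $m\times n$ biquadratic form is a polynomial
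\[
P(\vx,\vy)=\vx^\top\Psi(\vy)\vx,
\]
where $\Psi$ is a symmetric $m\times m$ matrix of real quadratic forms in $y_1,\dots,y_n$. If $P$ is a sum of squares (SOS) of bilinear forms, the least number of squares is its sos rank. The maximum sos rank is denoted by $\BSR(m,n)$. Cui, Qi and Xu \cite{CQX26} proved that $\BSR(m,n)\ge z(m,n)$, where $z(m,n)$ is the largest number of edges in an $m\times n$ bipartite graph without $4$-cycles, and they conjectured equality. It is now known that $\BSR(n,n)$ has order $n^2$ \cite{BDZ26}, while $z(n,n)$ has order $n^{3/2}$.

A positive semi-definite (PSD) biquadratic form need not be SOS, but by Artin's theorem it is a sum of squares of rational functions. So the question of \cite{CQX26} can also be asked with denominators.

\begin{Def}
The rational sos rank of a PSD polynomial is the least number of squares of real rational functions that add up to it. Let $\RSR(m,n)$ be the maximum rational sos rank of $m\times n$ PSD biquadratic forms.
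\end{Def}

These ranks are controlled by a classical invariant. A field is \emph{nonreal} if $-1$ is a sum of squares in it, and its \emph{level} $s(K)$ is then the least number of squares needed. The Pythagoras number $p(K)$ is the least $N$ such that every sum of squares in $K$ is a sum of $N$ squares. A \emph{function field of dimension $d$} will mean a finitely generated extension of $\R$ of transcendence degree $d$.

\begin{Def}
Let $s(d)$ be the maximum level of nonreal function fields of dimension $d$.
\end{Def}

\begin{itemize}
\item Witt proved that $s(1)=2$. See \cite{Pf95}.
\item Pfister proved that $s(d)\le2^d$ \cite{Pf67}. With \cite{CEP71}, this gives $s(2)=4$.
\end{itemize}

To our knowledge, no value of $s(d)$ with $d\ge3$ appears in the literature. Our main theorem gives infinitely many.

\begin{Thm}\label{A}
We have $s(d)\le3d+1$ for all $d\ge 0$. For every $k\ge1$,
\begin{equation}\label{range}
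s(d)=2^k\qquad\text{if}\qquad 2^{k-1}+k-1\le d\le\frac{2^{k+1}-2}{3}.
\end{equation}
\end{Thm}

The range in \eqref{range} is nonempty for $k\ge5$. Asymptotically it covers one third of the integers between $2^{k-1}$ and $2^k$. Our second theorem answers the question of \cite{CQX26} with denominators.

\begin{Thm}\label{B}
For all $m,n\ge2$ we have $\RSR(m,n)\le 2m+8n-13$. For each $n\ge2$ there is an integer $c_n$ with
\[
2^{n-1}-1\le c_n<2^{n+1}+8n
\]
such that $\RSR(m,n)=m+c_n$ for all sufficiently large $m$.
\end{Thm}

Sections 2 and 3 collect background and earlier bounds. Section 4 contains the main tool, which turns an approximate sign condition into an exact identity by taking a norm. Theorem \ref{A} is proved in Section 5, and Theorem \ref{B} in Section 6.

\section{The Gram Matrices over A Function Field}

All fields have characteristic $0$, and quadratic forms are nondegenerate. We write $\qf{a_1,\dots,a_m}$ for the form with diagonal Gram matrix, $N\varphi$ for the orthogonal sum of $N$ copies of $\varphi$, and $\psi\subset\varphi$ for a subform. A \emph{similarity factor} of $\varphi$ is a nonzero scalar $c$ with $c\varphi\cong\varphi$. A form is \emph{totally positive} if its diagonal entries are nonzero sums of squares. A Pfister form is a tensor product of forms $\qf{1,a}$.

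We use Witt cancellation and the following results. See \cite{La05,Pf95}.

\begin{itemize}
\item[(F1)] (Pfister) An isotropic Pfister form is hyperbolic. The nonzero values of a Pfister form are its similarity factors. Every finite level is a power of $2$.
\item[(F2)] (Cassels--Pfister) Let $\varphi$ be anisotropic over $K$. Then $\varphi$ represents $\psi(x_1,\dots,x_m)$ over $K(x_1,\dots,x_m)$ if and only if $\psi\subset\varphi$ over $K$.
\item[(F3)] (Scharlau) If $L/K$ is finite and $c$ is a similarity factor of $\varphi_L$, then $N_{L/K}(c)$ is a similarity factor of $\varphi$.
\item[(F4)] (Milnor--Pfister) Let $K$ be real. Then $p(K(t))\le2^{j+1}$ if and only if every finite nonreal extension of $K$ has level at most $2^j$.
\item[(F5)] (Elman--Lam \cite{EL73}) Let $u(K)$ be the largest dimension of an anisotropic form over $K$ whose signatures all vanish. If $K$ is a function field of dimension $d$, then $u(K)<2^{d+2}$.
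\end{itemize}

\noindent\textbf{Defect and length.}
Let $K$ be real and let $\psi$ be totally positive of dimension $m$. Define
\[
\df(\psi)=\min\{N-m:\ \psi\subset N\qf1\}.
\]
By (F2), the polynomial $\psi(\vx)$ needs exactly $m+\df(\psi)$ squares in $K(\vx)$. Witt cancellation gives $\df(\psi\perp\qf1)=\df(\psi)$. It also shows that, if $\psi\perp E\cong N\qf1$, then
\begin{equation}\label{compl}
\df(\psi)=\dim E\iff E\text{ does not represent }1 .
\end{equation}
The \emph{length} $\ell(K)$ is the least $r$ such that every totally positive form of dimension $r$ represents $1$. By \eqref{compl}, $\ell(K)=1+\sup_\psi\df(\psi)$. This invariant and its relation to sums of squares of linear forms come from \cite{BLOP86}; see also \cite{BL11}.

\medskip
\noindent\textbf{Example: a form that stays anisotropic over $\C$.}
For $S\subset[k]$ put $f_S=\prod_{j\in S}(1+y_j^2)$, and let
\[
\pi_k=\mathop{\perp}_{S\subset[k]}\qf{f_S}\qquad\text{over }\R(y_1,\dots,y_k).
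\]
Each $f_S$ is a sum of two squares. Expand in iterated Laurent series in $y_1-i,\dots,y_k-i$. The valuations of the $f_S$ are then distinct modulo $2$, so no cancellation is possible in $\sum f_Sx_S^2$. Hence $\pi_k$ is anisotropic over $\C(y_1,\dots,y_k)$.

\section{Existing Bounds for $s(d)$}

By (F4), the level problem is tied to the number of squares in Hilbert's 17th problem:
\begin{equation}\label{height}
2s(n-1)\ \text{ is the least power of $2$ that is at least }\ p(\R(x_1,\dots,x_n)).
\end{equation}
For $n\ge2$ the classical bounds are
\[
n+2\le p(\R(x_1,\dots,x_n))\le2^n,
\]
due to Cassels, Ellison and Pfister \cite{CEP71} and to Pfister \cite{Pf67}. They place $s(d)$ between $2^{\lfloor\log_2(d+2)\rfloor}$ and $2^d$. The exponent in Pfister's bound can be lowered by one under geometric hypotheses, for example for polynomials of low degree \cite{Be17}.

For the length of $\R(y_1,\dots,y_d)$, the example above gives $\ell\ge2^d$. Iterating the Tsen--Lang theorem gives an upper bound of order $4^d$. We shall see that the true order is $2^d$.

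\section{The Norm of A Real Sheet}

\subsection{Definition and Basic Concepts}

Let $A_0$ be a finitely generated $\R$-domain whose set $M$ of real points is compact and nonempty. Invert all elements of $A_0$ that have no zero on $M$. We call the resulting domain $A$ a \emph{ring of regular functions on $M$}. An element of $A$ is a unit if and only if it has no zero on $M$.

Let $R$ be a finite commutative $A$-algebra. Let $Y(R)$ be the set of $\R$-algebra homomorphisms $y:R\to\C$ whose restriction to $A$ is evaluation at a point of $M$. We write $r(y)$ for $y(r)$. Module generators of $R$ embed $Y(R)$ in $M\times\C^l$ as a closed semialgebraic set, which is bounded because they are integral over $A$. So $Y(R)$ is compact. The map $Y(R)\to M$ has finite fibres, so $\dim Y(R)\le\dim M$. Complex conjugation acts on $Y(R)$, and its fixed points are called real.

\begin{Lem}\label{approx}
Every continuous $h:Y(R)\to\C$ with $h(\bar y)=\overline{h(y)}$ is a uniform limit of elements of $R$.
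\end{Lem}

\begin{proof}
Fix $\varepsilon>0$ and $p\in M$. By the Chinese remainder theorem, some $r_p\in R$ agrees with $h$ on the fibre over $p$. The set where $|r_p-h|\ge\varepsilon$ is compact, and its image in $M$ misses $p$. So $|r_p-h|<\varepsilon$ over a neighbourhood of $p$. Take a finite partition of unity $(\phi_j)$ on $M$ subordinate to these neighbourhoods. Then $|\sum\phi_jr_{p_j}-h|<\varepsilon$. Now approximate the $\phi_j$ by polynomials.
\end{proof}

We also record a general position argument.

\begin{Lem}\label{gp}
Let $Z$ be semialgebraic of dimension at most $q$, and let $g:Z\to\R^l\setminus\{0\}$ be semialgebraic. Then there is a linear map $\Lambda:\R^l\to\R^{q+1}$ such that $\Lambda g$ has no zero.
\end{Lem}

\begin{proof}
The pairs $(z,\Lambda)$ with $\Lambda g(z)=0$ form a set of dimension at most $q+(l-1)(q+1)$. This is less than $l(q+1)$, so the set does not project onto the space of all $\Lambda$.
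\end{proof}

\begin{Def}
Let $\Omega$ be a commutative $A$-algebra that is free of finite rank. A \emph{real sheet} of $\Omega$ is an open and closed subset of $Y(\Omega)$ that contains exactly one point of each fibre over $M$, this point being real and of multiplicity one in its fibre.
\end{Def}

Our algebras will have the form
\begin{equation}\label{omega}
\Omega=A[\xi_1,\dots,\xi_q]/(\Phi_1-b_1,\dots,\Phi_q-b_q),\qquad b_j\in A,
\end{equation}
where the $\Phi_j\in\R[\xi]$ are homogeneous for some positive weights and have no common complex zero except $0$. The $\Phi_j$ then form a homogeneous system of parameters, so $\R[\xi]$ is free of finite rank over $\R[\Phi]$. By base change, $\Omega$ is free of finite rank over $A$. A point has multiplicity one if the Jacobian of $\Phi$ is invertible there.

\subsection{From A Real Sheet to An Exact Identity}

The next lemma is the only step at which an approximation becomes an identity. It is modelled on the proof of real approximation for algebraic tori by norms (see \cite{Sa81}), with a compact family of real points in place of one real place.

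\begin{Lem}\label{norm}
Suppose that $\Omega$ has a real sheet. Then there is $a\in A$, positive on $M$, with the following property. Let $K$ be a field containing $A$, let $j\ge0$, and let $f\in K^*$ be a sum of $2^j$ squares in every residue field of $K\otimes_A\Omega$. Then
\[
f=g+ag',
\]
where $g$ and $g'$ are sums of $2^j$ squares in $K$.
\end{Lem}

\begin{proof}
Let $h$ be $-1$ on the real sheet and $+1$ on the rest of $Y(\Omega)$. By Lemma \ref{approx}, there is $w\in\Omega$ with $|w-h|<1$. Put $a=-N_{\Omega/A}(w)$.

The value of $N_{\Omega/A}(w)$ at $p\in M$ is the product of the values of $w$ on the fibre over $p$, counted with multiplicity. Each conjugate pair contributes a positive factor, and so does each real point off the sheet. The point on the sheet contributes one negative factor. Hence $a>0$ on $M$.

Let $\varphi=2^j\qf{1,-f}$, and let $K_\nu$ be the residue fields of $K\otimes_A\Omega$. Over each $K_\nu$ the Pfister form $\varphi$ is isotropic, hence hyperbolic. The element $-a$ is a product of powers of the norms $N_{K_\nu/K}(w)$, and these are nonzero because $a\ne0$. By (F3), $-a$ is a similarity factor of $\varphi$. Therefore $2^j\qf{1,a}\otimes\qf{1,-f}$ is hyperbolic. So $2^j\qf{1,a}\cong f\cdot2^j\qf{1,a}$, and this form represents $f$.
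\end{proof}

\subsection{Positive Functions on A Torus}

Let $T_e$ be the real coordinate ring of the torus $(S^1)^e$, and let $A_e$ be its ring of regular functions. Both are normal domains. We parametrize the $j$-th circle by
\[
\Big(\frac{t_j^2-1}{t_j^2+1},\ \frac{2t_j}{t_j^2+1}\Big),
\]
so their fraction field is $\R(t_1,\dots,t_e)$.

\begin{Thm}\label{torus}
Let $e\ge1$. If $f\in A_e$ is strictly positive on $(S^1)^e$, then $f$ is a sum of $2e$ squares in $\R(t_1,\dots,t_e)$.
\end{Thm}

\begin{proof}
A nonnegative rational function of one variable is a sum of two squares, so let $e\ge2$. After multiplying by the square of a unit, we may assume that $f\in T_e$. Put $t=t_e$. For some $D\ge1$,
\[
f=\frac{c\,\chi(t)}{(1+t^2)^D}.
\]
Here $c\in A_{e-1}$ is the value of $f$ at $t=\infty$, which is positive on $M=(S^1)^{e-1}$, and $\chi\in A_{e-1}[t]$ is monic of degree $2D$. For $p\in M$, the specialization $\chi_p$ has no real root.

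Let $U$ be a monic polynomial of degree $D$ and $V$ a polynomial of degree less than $D$, both with indeterminate coefficients. Let $\Omega$ be generated over $A_{e-1}$ by these $2D$ coefficients and one more element $\gamma$, subject to
\[
U^2+V^2=\chi,\qquad\gamma^2=c .
\]
Give the coefficients of $t^{D-l}$ in $U$ and $V$ weight $l$, and give $\gamma$ weight $1$. Over $\C$, the equation $U^2+V^2=t^{2D}$ forces $U\pm iV=t^D$. So $\Omega$ has the form \eqref{omega}.

A point of $Y(\Omega)$ over $p$ consists of a square root $\gamma$ of $c(p)$ and a factorization $\chi_p=h_+h_-$ into monic polynomials $h_\pm=U\pm iV$ of degree $D$. Consider the points at which $\gamma>0$ and all roots of $h_+$ lie in the upper half plane. There is exactly one over each $p$. It is real, because $h_-=\overline{h_+}$. It has multiplicity one, because $\gamma\ne0$ and $h_+,h_-$ are coprime. These points form an open and closed set, because roots vary continuously and are never real. So they form a real sheet.

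Let $K=\R(t_1,\dots,t_e)$. In every residue field of $K\otimes_{A_{e-1}}\Omega$,
\[
f=\gamma^2\,\frac{U(t)^2+V(t)^2}{(1+t^2)^D}
\]
is a sum of two squares. Lemma \ref{norm} gives $f=g+ag'$, where $g,g'$ are sums of two squares and $a\in A_{e-1}$ is positive on $M$. By induction, $a$ is a sum of $e-1$ terms, each a sum of two squares. Then so is $ag'$, and $f$ is a sum of $2e$ squares.
\end{proof}

The sheet used here is the Fej\'er--Riesz spectral factor. Its coefficients are not rational functions of $t_1,\dots,t_{e-1}$, and Lemma \ref{norm} removes this irrationality. Each variable adds two squares, where Pfister's argument doubles their number.

\section{The Exact Values of $s(d)$}

\subsection{The Upper Bound}

We first place a nonreal field over a torus, in such a way that no real point lies above the torus.

\begin{Lem}\label{model}
Let $K$ be a nonreal function field of dimension $d$ with $\sqrt{-1}\notin K$. Then, for some $1\le e\le d$, there are subrings $A\subset R\subset K$ such that $A\cong A_e$, the ring $R$ is finite over $A$, and $Y(R)$ has no real point.
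\end{Lem}

\begin{proof}
Write $x_0^2+\dots+x_N^2=0$ with all $x_a\in K^*$. For $a\neq b$ put
\[
z_{ab}=\frac{x_a+ix_b}{x_a-ix_b}\in K(i).
\]
For the conjugation of $K(i)$ over $K$ we have $\bar z_{ab}=z_{ab}^{-1}$. Let $R_0\subset K$ be the $\R$-algebra generated by the real and imaginary parts of the $z_{ab}$. Then $R_0[i]=\C[z_{ab}^{\pm1}]$.

We claim that there is no $\R$-algebra homomorphism $R_0\to\R$. Suppose there is one. It extends to $\rho:R_0[i]\to\C$ with $|\rho(z_{ab})|=1$. By Chevalley's extension theorem, $\rho$ extends to a valuation ring of $K(i)$, with values in $\C$. Choose $b$ such that all $x_a/x_b$ lie in this valuation ring, and put $\xi_a=\rho(x_a/x_b)$. For $a\ne b$ we have $\xi_a+i=\rho(z_{ab})(\xi_a-i)$. Hence $|\xi_a+i|=|\xi_a-i|$, and $\xi_a$ is real. This contradicts $\sum\xi_a^2=0$ and $\xi_b=1$.

Next we apply Noether normalization with monomials. Suppose that $R_0[i]$ is finite over $\C[w_1^{\pm1},\dots,w_e^{\pm1}]$, where the $w_j$ are monomials in the $z_{ab}^{\pm1}$ and satisfy a nontrivial Laurent relation. Substitute $w_j=w_j'w_e^{L^j}$ for $j<e$, with $L$ large. Distinct terms of the relation then have distinct degrees in $w_e$. Its highest and lowest coefficients are therefore units, so $w_e^{\pm1}$ are integral over $\C[w_1'^{\pm1},\dots,w_{e-1}'^{\pm1}]$. Repeating this step, we may assume that $w_1,\dots,w_e$ are algebraically independent. In particular $e\le d$.

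Since $\bar w_j=w_j^{-1}$, the real and imaginary parts of the $w_j$ generate a copy of $T_e$ in $R_0$. The ring $R_0[i]$ is finite over $T_e$, and hence so is $R_0$. If $e=0$, then $R_0$ is a finite extension of $\R$ without a real point, so $R_0\cong\C$. This is excluded. Take $A=A_e$ and $R=A_eR_0$.
\end{proof}

\begin{Thm}\label{upper}
Every nonreal function field $K$ of dimension $d$ has level at most $3d+1$.
\end{Thm}

\begin{proof}
We may assume that $\sqrt{-1}\notin K$. Take $A$, $R$ and $e$ from Lemma \ref{model}. Put $M=(S^1)^e$ and $Y=Y(R)$.

\medskip
\noindent\emph{Step 1: an approximate solution with $e+1$ squares.}
Let $r_1,\dots,r_l$ generate $R$ as an $A$-module. Since $Y$ has no real point, the map $g=(\operatorname{Im}r_1,\dots,\operatorname{Im}r_l)$ has no zero on $Y$. It satisfies $g(\bar y)=-g(y)$. As $\dim Y\le e$, Lemma \ref{gp} gives a linear map $\Lambda:\R^l\to\R^{e+1}$ such that $\Lambda g$ has no zero. Put
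\[
(h_0,\dots,h_e)=i\,\frac{\Lambda g}{\|\Lambda g\|}.
\]
Then $h_j(\bar y)=\overline{h_j(y)}$ and $\sum h_j^2=-1$. By Lemma \ref{approx}, there are $v_0,\dots,v_e\in R$ such that
\begin{equation}\label{u}
f=-(v_0^2+\dots+v_e^2)\qquad\text{satisfies}\qquad|f-1|<1\ \text{ on }Y .
\end{equation}
The set $Y$ is nonempty because $R$ is integral over $A$. So $f\ne0$.

\medskip
\noindent\emph{Step 2: a square root of $f$ on a real sheet.}
Let $\mu$ be the minimal polynomial of $f$ over the fraction field of $A$, and let $q$ be its degree. Since $A$ is normal, $\mu\in A[x]$ and $A[f]\cong A[x]/(\mu)$. A root of $\mu_p$, for $p\in M$, defines a homomorphism $A[f]\to\C$. This homomorphism extends to the integral extension $R$, so the root is a value of $f$ on $Y$. By \eqref{u}, every root of $\mu_p$ has positive real part.

Let $H$ be a monic polynomial of degree $q$ with indeterminate coefficients. Let $\Omega$ be generated over $A$ by these coefficients, subject to
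\begin{equation}\label{graeffe}
(-1)^qH(\tau)H(-\tau)=\mu(\tau^2).
\end{equation}
Give the coefficient of $\tau^{q-l}$ weight $l$. If the left side equals $\tau^{2q}$, then $H=\tau^q$. So $\Omega$ has the form \eqref{omega}.

At a point of $Y(\Omega)$ over $p$, the roots of $H$ are square roots of the roots of $\mu_p$. None of them is on the imaginary axis. The points at which they all have positive real part therefore form an open and closed set. There is exactly one such point over each $p$, and it is real.

This point has multiplicity one. Indeed, a vector in the kernel of the Jacobian is a polynomial $\delta$ of degree less than $q$ with
\[
\delta(\tau)H(-\tau)+H(\tau)\delta(-\tau)=0 .
\]
As $H(\tau)$ and $H(-\tau)$ are coprime, $H$ divides $\delta$, so $\delta=0$. Thus $\Omega$ has a real sheet.

Write $H(\tau)=H_0(\tau^2)+\tau H_1(\tau^2)$. Then \eqref{graeffe} reads
\[
H_0(x)^2-xH_1(x)^2=(-1)^q\mu(x).
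\]
In a residue field of $K\otimes_A\Omega$, we get $H_0(f)^2=fH_1(f)^2$. If $H_1(f)=0$ there, then $H_0(f)=0$, and hence $\mu'(f)=0$. This is impossible because $\mu$ is separable. So $f$ is a square in every residue field.

\medskip
\noindent\emph{Step 3: the exact solution.}
By Lemma \ref{norm} with $j=0$, we have $f=\alpha^2+a\beta^2$, where $\alpha,\beta\in K$ and $a\in A$ is positive on the torus. By Theorem \ref{torus}, $a$ is a sum of $2e$ squares. Thus
\[
v_0^2+\dots+v_e^2+\alpha^2+a\beta^2=0
\]
is a relation among $3e+2$ squares. They are not all zero, since $f\ne0$. Dividing by a nonzero one gives $s(K)\le3e+1\le3d+1$.
\end{proof}

The use of odd maps to spheres in Step 1 follows the link between levels and topology found by Dai, Lam and Peng \cite{DLP80}.

\subsection{The Lower Bound}

\begin{Prop}\label{lower}
Let $k\ge 1$ and $m\le2^k$, and let $S_1,\dots,S_m$ be distinct subsets of $[k]$ with $S_1=\emptyset$. Then the polynomial
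\[
F=1+\sum_{j=2}^mf_{S_j}(\vy)\,x_j^2
\]
in $m+k-1$ variables has rational sos rank exactly $2m-1$.
\end{Prop}

\begin{proof}
Each $f_S$ is a sum of two squares, so $2m-1$ squares suffice. Suppose that $F$ is a sum of $N$ squares. Replace $x_j$ by $x_j/x_1$ and multiply by $x_1^2$. By (F2), the form $\psi=\qf{f_{S_1},\dots,f_{S_m}}$ is a subform of $N\qf1$ over $\R(\vy)$.

Now extend scalars to $\C(\vy)$. The form $N\qf1$ acquires a totally isotropic subspace of dimension $\lfloor N/2\rfloor$. The form $\psi\subset\pi_k$ stays anisotropic, so its underlying space meets that subspace only in $0$. Hence $m+\lfloor N/2\rfloor\le N$, that is, $N\ge2m-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
The first assertion is Theorem \ref{upper}. Take $m=2^{k-1}+1$ in Proposition \ref{lower}. This gives a polynomial in $2^{k-1}+k$ variables that needs $2^k+1$ squares. By \eqref{height}, $s(2^{k-1}+k-1)\ge2^k$. The fields $K$ and $K(t)$ have the same level, so $s(d)\ge2^k$ for all $d\ge2^{k-1}+k-1$.

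If $d\le(2^{k+1}-2)/3$, then $s(d)\le3d+1<2^{k+1}$. Since levels are powers of $2$, we get $s(d)\le2^k$.
\end{proof}

\begin{Cor}\label{pyth}
For $n\ge2$,
\[
2n-2\lceil\log_2n\rceil+1\le p(\R(x_1,\dots,x_n))\le2s(n-1)\le6n-4 .
\]
If $2^{k-1}+k\le n\le(2^{k+1}+1)/3$, then the least power of $2$ that suffices in Hilbert's 17th problem in $n$ variables is exactly $2^{k+1}$.
\end{Cor}

\begin{proof}
For the lower bound, take $k=\lceil\log_2n\rceil$ and $m=n-k+1$ in Proposition \ref{lower}. The rest follows from \eqref{height} and Theorem \ref{A}.
\end{proof}

\section{The Zarankiewicz Number and The Bounds of $\RSR(m,n)$}

In this section $K=\R(y_1,\dots,y_d)$ with $d\ge1$.

\begin{Prop}\label{matrix}
If $\psi$ is totally positive of dimension $m$ over $K$, then $\df(\psi)\le m+8d-5$.
\end{Prop}

\begin{proof}
Realize $\psi$ on a subspace of the standard space $K^N$, and let $\Pi$ be the orthogonal projection onto this subspace. Let $A_0\subset K$ be the $\R$-algebra generated by the entries of $\Pi$. At a real point of $A_0$, the matrix $\Pi$ is an orthogonal projection of rank $m$. So the set $M$ of real points is compact, and $\dim M\le d$. It is nonempty by the Artin--Lang theorem. Let $A$ be the ring of regular functions on $M$.

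The unit vectors in the images of the $\Pi(p)$, for $p\in M$, are parametrized by a set of dimension at most $d+m-1$. Put $r=m+d$. By Lemma \ref{gp}, some real $r\times N$ matrix $\Lambda$ is injective on all these images. The matrix $C=\Pi\Lambda^\top\Lambda\Pi+I-\Pi$ is then positive definite on $M$, and so it is invertible over $A$. Define
\[
\Gamma=C^{-1}\Pi\Lambda^\top,\qquad
G=\Gamma^\top\Gamma+(I-\Lambda\Gamma)^\top(I-\Lambda\Gamma).
\]
The $r\times r$ matrix $G$ is positive definite on $M$, because $\Gamma$ and $I-\Lambda\Gamma$ have no common kernel vector. Also $\Gamma\Lambda\Pi=\Pi$. So $(\Lambda x)^\top G(\Lambda x)=x^\top x$ whenever $\Pi x=x$, and $\psi$ is a subform of the form with Gram matrix $G$. Gram--Schmidt over $A$ gives
\[
\psi\subset\qf{\lambda_1,\dots,\lambda_r},\qquad\lambda_j\in A,\quad\lambda_j>0\text{ on }M .
\]

The algebra $A[\xi_1,\dots,\xi_r]/(\xi_j^2-\lambda_j)$ has the real sheet on which all $\xi_j$ are positive. By Lemma \ref{norm}, there is one $a\in A$, positive on $M$, such that $\qf{1,a}$ represents every $\lambda_j$. Hence $\psi\subset r\qf{1,a}$.

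By the Artin--Lang theorem, $a$ is a sum of squares in $K$. By Corollary \ref{pyth} (or directly if $d=1$), it is a sum of $h$ squares, where $h=2s(d-1)\le6d-4$ is a power of $2$. So $h\qf a\cong h\qf1$ by (F1), and $r\qf a\subset(r+h-1)\qf1$. Therefore
\[
\df(\psi)\le2r+h-1-m\le m+8d-5.\qedhere
\]
\end{proof}

\begin{Thm}\label{length}
For $K=\R(y_1,\dots,y_d)$ with $d\ge1$,
\[
2^d\le\ell(K)\le u(K)+8d-4<2^{d+2}+8d-4 .
\]
\end{Thm}

\begin{proof}
Write $\pi_d=\qf1\perp\pi_d'$. If $\pi_d'$ represented $1$, then $\pi_d$ would be isotropic over $K(i)$. So it does not, and $\ell(K)\ge2^d$.

For the upper bound, let $\psi$ be totally positive, let $\psi\perp E\cong N\qf1$, and put $r=\dim E$. All signatures of $E\perp r\qf{-1}$ vanish, so its anisotropic part has dimension $2b\le u(K)$. The anisotropic forms $E$ and $r\qf1$ therefore have a common subform $E_0$ of dimension $r-b$. Write
\[
E\cong E_0\perp E_1,\qquad r\qf1\cong E_0\perp B,\qquad\dim E_1=\dim B=b .
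\]
Then $E\perp B\cong r\qf1\perp E_1$. If $b=0$, then $\df(\psi)=0$ by cancellation. Otherwise Proposition \ref{matrix} gives a form $B'$ with $B\perp B'\cong N'\qf1$ and $\dim B'\le b+8d-5$. Now
\[
\psi\perp E_1\perp B'\perp r\qf1\cong\psi\perp E\perp B\perp B'\cong(N+N')\qf1 .
\]
Cancelling $r\qf1$ gives $\df(\psi)\le2b+8d-5\le u(K)+8d-5$. The last inequality of the theorem is (F5).
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Put $d=n-1$. By homogeneity, setting $y_n=1$ does not change the rational sos rank of a PSD biquadratic form $P$. Over $K$, the nondegenerate part $\psi$ of $P$, viewed as a quadratic form in $\vx$, is totally positive of dimension at most $m$. By (F2), the rational sos rank of $P$ is $\dim\psi+\df(\psi)$. Proposition \ref{matrix} and Theorem \ref{length} give
\[
\RSR(m,n)\le2m+8n-13,\qquad\RSR(m,n)-m\le\ell(K)-1<2^{n+1}+8n .
\]
Adding $x_{m+1}^2y_n^2$ to $P$ replaces $\psi$ by $\psi\perp\qf1$, which raises the rational sos rank by exactly one. So $\RSR(m,n)-m$ is nondecreasing and bounded in $m$. It is therefore eventually equal to a constant $c_n$.

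It remains to construct a form of large defect. Take a variable $x_{S,T}$ for each pair $\emptyset\ne T\subset S\subset[d]$. There are $m_0=3^d-2^d$ such variables. Put $x_{S,\emptyset}=0$ and $T^-=T\setminus\{\max T\}$. For $\emptyset\ne S\subset[d]$ and $U\subset S$, define the bilinear form
\[
B_{S,U}=y_nx_{S,U}-\sum_{\emptyset\ne T\subset S,\ T^-=U}y_{\max T}\,x_{S,T},
\]
and let $P=\sum_{S,U}B_{S,U}^2$. This is a sum of $3^d-1$ squares.

Set $y_n=1$ and fix $S$. The linear map $(x_{S,T})_T\mapsto(B_{S,U})_U$ is injective: if $T$ has maximal size among the sets with $x_{S,T}\ne0$, then $B_{S,T}=x_{S,T}$. Its image is orthogonal to the vector $(\prod_{j\in U}y_j)_{U\subset S}$, whose squared norm is $f_S$. By dimensions, the image is the whole orthogonal complement of this vector. Summing over $S$, the quadratic form $\psi$ of $P$ satisfies
\[
\psi\perp\pi_d'\cong(3^d-1)\qf1 .
\]
Since $\pi_d'$ does not represent $1$, \eqref{compl} gives $\df(\psi)=2^d-1$. Hence
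\begin{equation}\label{large}
\RSR(m,n)\ge m+2^{n-1}-1\qquad\text{for }m\ge\max\{2,\,3^{n-1}-2^{n-1}\}.\qedhere
\end{equation}
\end{proof}

\medskip
\noindent\textbf{Conjecture.}
For every $n\ge2$ we conjecture that $c_n=2^{n-1}-1$.

\medskip
\noindent\textbf{Examples and remarks.}
\begin{itemize}
\item Theorem \ref{A} gives $s(20)=32$, $s(d)=64$ for $37\le d\le42$, and $s(d)=128$ for $70\le d\le84$. For $d=20$, Pfister's bound is $2^{20}$.

\item We do not determine $s(d)$ outside the ranges \eqref{range}. For $d\ge6$, let $k$ be the largest integer with $2^{k-1}+k-1\le d$. The two bounds of Section 5 then leave only the possibilities $s(d)=2^k$ and $s(d)=2^{k+1}$.

\item In a graph without $4$-cycles, two columns share at most one row. This gives $m\le z(m,n)\le m+\binom n2$. So $\RSR(m,n)/z(m,n)\to1$ for fixed $n$ as $m\to\infty$. In contrast, $\BSR(m,3)=2m$ for $m\ge3$ \cite{BDZ26}.

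\item Equality with $z(m,n)$ fails in both directions. For $n\ge4$ we have $2^{n-1}-1>\binom n2$, so \eqref{large} gives $\RSR(m,n)>z(m,n)$ for large $m$. For example, $\RSR(19,4)\ge26>25\ge z(19,4)$. On the other hand, $\RSR(n,n)\le10n-13$, which is less than $z(n,n)$ for large $n$.

\item Pfister conjectured that $u(K)\le2^d$; see \cite{Pf95}. By Theorem \ref{length}, this would give $c_n=2^{n-1}+O(n)$. None of our results depends on that conjecture.
\end{itemize}

\end{document}
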